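# The cost of discounted near-optimal control of nonlinear systems at every sampling rate

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how many model evaluations are needed to find an $\varepsilon$-optimal input for a discounted, infinite-horizon problem with Lipschitz nonlinear dynamics and continuous actions. The logarithm of this number is found up to constant factors, jointly in the accuracy, the sampling period, and the state dimension, and without a stability condition. It stays bounded as the sampling period vanishes and the dimension grows. For a Euclidean state norm and sufficient discounting, it saturates at order $\varepsilon^{-2/3}$ for input-affine systems, and at order $\varepsilon^{-2(d+1)/(d+3)}$ for general systems with $d$ inputs. A deterministic planner attains the bound by recursively doubling the length of its plans and merging those with nearby endpoints. The analysis rests on a dimension-free estimate for the size of reachable sets. We also show that planners which observe only rewards, including optimistic planning with continuous actions, cannot attain the input-affine rate.**

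## I. Introduction

Online planning computes a near-optimal input for the current state of a system by simulating a model. Its basic quantitative question is how much simulation a given accuracy requires. We study this question for general nonlinear plants whose continuous-valued input is held over a sampling period $\Delta$, including the continuous-time limit $\Delta=0$.

Buşoniu, Páll, and Munos [4] gave the first convergence rate for optimistic planning with continuous actions (OPC), and later analyzed a variant, SOPC, that needs no Lipschitz constant [5]. These rates do not involve the state dimension $p$, but they deteriorate as the discount factor approaches one, which is what fast sampling causes. With discount factor $e^{-\lambda\Delta}$, the worst-case guarantee in [4] reaches accuracy $\varepsilon$ at a budget $n$ with $\ln n$ of order $\Delta^{-1}\ln^2(1/\varepsilon)$. Dynamic programming on a state grid, as in [7], instead has $\ln n$ of order $p\ln(1/\varepsilon)$. For a high-dimensional, finely sampled plant, both bounds diverge.

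We find the true cost. Let $N$ be the smallest budget that guarantees accuracy $\varepsilon$. Theorem 8 states that
$$\ln N\asymp\Lambda\min\{p,H\Lambda\},\qquad H=\min\{p,1/\Delta,z\},\qquad \Lambda=1+\ln(z/H). \tag{1}$$
Under the stability-like condition of [4], $z\asymp\varepsilon^{-\beta}$, with the following exponent $\beta$ for $d$ inputs.

| State norm | Input-affine dynamics | General dynamics |
|---|---|---|
| Euclidean | $2/3$ | $2(d+1)/(d+3)$ |
| Arbitrary | $1$ | $d+1$ |

Without that condition, (1) holds with a larger, explicit $z$. The two known orders are the extreme regimes of (1), where $\Delta$ or $p$ is fixed and $\varepsilon\to0$. There is also a third regime: once $p$ and $1/\Delta$ exceed $z$, we have $\ln N\asymp z$, however many states or samples are added. For example, the best error guaranteed over all dimensions and sampling periods for Euclidean input-affine systems is of order $(\ln n)^{-3/2}$.

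The main insight is that reachable sets are much smaller than the set of inputs that generate them. We prove this by a Grönwall argument for Gaussian width. To exploit it, the planner must merge nearby states on all time scales at once. Merging at every small step accumulates too much error, while merging rarely leaves too much to enumerate.

Several earlier works are related. Optimistic planning is applied to continuous-time problems with a finite horizon in [3]. The closest complexity result is by Belomestny [2], who finds the logarithmic cost of value estimation, jointly in dimension, discount, and accuracy, for two-action, discrete-time, nonexpansive models. That cost diverges as the discount factor tends to one, and the algorithm in [2] saves work by storing values only between blocks of steps. Merging nearby nodes is used in [1], [10], and recursive doubling goes back to Savitch [11]. Shirikyan [12] bounds the entropy of reachable sets by that of the integrated inputs, an approach which here stops at exponent $1$ rather than $2/3$. Exponents of the form $2D/(D+2)$ are familiar from the entropy of convex hulls [6], [8], although our sets are nonconvex and generated by a nonlinear flow. Hiding a reward in one of many places is a standard lower-bound device [2], [9].

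Section II states the problem and Section III gives the planner. Section IV contains the analysis, Section V the examples proving the lower bounds, and Section VI the conclusions.

## II. Problem statement

Consider the system and value
$$\dot x=f(x,u),\qquad v(x_0,\boldsymbol u)=\int_0^\infty e^{-\lambda t}\rho(x(t),\boldsymbol u(t))\,dt,$$
where $x\in\mathbb R^p$, $u\in U=[0,1]^d$, $x(0)=x_0$, and $\lambda>0$. Fix $\Delta\in[0,1]$. An input $\boldsymbol u$ is *admissible* if it is constant on each interval $[k\Delta,(k+1)\Delta)$. When $\Delta=0$, all measurable inputs are admissible, $1/\Delta=\infty$, and every positive number counts as a multiple of $\Delta$. Let $v^*(x)$ be the supremum of $v(x,\cdot)$ over admissible inputs. We write $\|\cdot\|$ for the state norm and $|\cdot|$ for the maximum norm on $\mathbb R^d$.

**Assumption 1:** We have $\|f\|\le1$ and $0\le\rho\le1$. Both $\|f(x,u)-f(x',u')\|$ and $|\rho(x,u)-\rho(x',u')|$ are at most $\|x-x'\|+|u-u'|$.

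Any bounded Lipschitz model takes this form after rescaling time, state, and reward. The sampled system has discount factor $\gamma=e^{-\lambda\Delta}$ and Lipschitz constant $L_f=e^\Delta$. The condition $\gamma L_f<1$ of [4] therefore reads $\lambda>1$. We allow every $\lambda>0$.

We treat four classes of problems:

- The dynamics are either general, for which we set $D=d+1$, or affine in $u$, for which we set $D=1$. The reward need not be affine.
- The norm is either Euclidean, for which we set $q=2$, or arbitrary, for which we set $q=1$.

The exponents in the table are then given by
$$1/\beta=1/D+1-1/q .$$

A planner knows $x_0,\lambda,\Delta$, and the norm. One *call* returns $f(x,u)$ and $\rho(x,u)$ at a point of its choice. Let $N(\varepsilon,\Delta,p)$ be the smallest $n$ for which some possibly randomized planner has the following property: on every problem of the class, it makes at most $n$ calls and, with probability at least $2/3$, returns an admissible $\hat{\boldsymbol u}$ with $v^*(x_0)-v(x_0,\hat{\boldsymbol u})\le\varepsilon$.

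Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and $\lambda$ and may change between occurrences. The sensitivity of values to the state is described by
$$\omega(r)=\int_0^\infty e^{-\lambda t}\min\{1,re^t\}\,dt .$$

**Lemma 2:** We have $|v(x,\boldsymbol u)-v(x',\boldsymbol u)|\le\omega(\|x-x'\|)$, and likewise for $v^*$. For $0<r\le1$,
$$\omega(r)\asymp\begin{cases}r,&\lambda>1,\\ r\ln(e/r),&\lambda=1,\\ r^\lambda,&\lambda<1.\end{cases}$$
Moreover, $\omega(br)\le b\,\omega(r)$ for $b\ge1$, and $\omega(br)\le Cb^\kappa\omega(r)$ for $0<b\le1$, where $\kappa=\min\{\lambda,1\}/2$.

*Proof:* By Grönwall's inequality, trajectories with the same input separate by at most a factor $e^t$. This gives the first claim. The three orders follow by splitting the integral at $t=\ln(1/r)$. The bound for $b\ge1$ holds for the integrand, and the bound for $b\le1$ follows from the three orders. ∎

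For $\varepsilon<1/\lambda$, define $\delta\in(0,1)$ by $\omega(\delta)=\varepsilon$, and put $z=\delta^{-\beta}$. Thus, for small $\varepsilon$,
$$z\asymp\begin{cases}\varepsilon^{-\beta},&\lambda>1,\\ (\varepsilon^{-1}\ln(1/\varepsilon))^{\beta},&\lambda=1,\\ \varepsilon^{-\beta/\lambda},&\lambda<1.\end{cases}$$
Define $H$ and $\Lambda$ as in (1). Since $H(1+\ln(z/H))$ increases with $H\in[1,z]$,
$$1+\ln z\le H\Lambda\le z. \tag{2}$$

## III. Planning by doubling and merging

Choose $\tau_0\in(1/2,1]$ equal to $\Delta$ times a power of two, with $\tau_0=1$ if $\Delta=0$. Set $\tau_j=2^{-j}\tau_0$ and $a=1/(2(d+3)^3)$. Time is divided into *stages* of length $\tau_0$, each with its own accuracy $\eta\le1/2$.

Given $\eta$, let $\sigma$ be the largest $\tau_j$ not exceeding $\eta^{d+2}$. Define the last level $J$ by $\tau_J=\max\{\sigma,\Delta\}$, and the merging radii by
$$r_j=\tau_j\,\eta\,2^{-aj},\qquad 0\le j\le J.$$
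Then
$$2^J\le1/\sigma\le2\eta^{-(d+2)},\qquad r_j\ge\tau_j\sigma^{1/3+a}\ge\tau_j\sigma. \tag{3}$$

Divide $U$ into $\lceil1/\eta\rceil^d$ equal cubes. A *grid input* takes values at their centers and is constant on consecutive intervals of length $\tau_J$, so it is admissible.

For an input of finite duration applied from $x$, let $X(x,\boldsymbol u)$ be its endpoint and $G(x,\boldsymbol u)$ its discounted return. For a grid input, let $\hat X,\hat G$ be their Euler approximations:
$$\hat x_{l+1}=\hat x_l+\sigma f(\hat x_l,u_l),\qquad \hat G=\sum_l\rho(\hat x_l,u_l)\int_{l\sigma}^{(l+1)\sigma}e^{-\lambda t}dt .$$

**Lemma 3:** For a grid input of duration $\tau\le1$:

(i) $\|\hat X-X\|\le\tau\sigma$ and $|\hat G-G|\le2\tau\sigma$.

(ii) Moving the initial state by $r$ moves $\hat X$ by at most $e^\tau r$, and $\hat G$ by at most $(e^\tau-1)r$.

In addition:

(iii) For every admissible input of duration $\tau_0$, there is a grid input whose $X$ and $G$ differ from its own by at most $C\eta$.

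*Proof:* The Euler errors satisfy $e_{l+1}\le(1+\sigma)e_l+\sigma^2/2$, so they are at most $(e^\tau-1)\sigma/2\le\tau\sigma$. Between nodes the true state moves by at most $\sigma$. This gives (i). Part (ii) holds because each Euler step is $(1+\sigma)$-Lipschitz.

For (iii), first round the values of $\boldsymbol u$ to the grid. If $\tau_J=\Delta$, the result $\boldsymbol u'$ is a grid input. Otherwise, cut the stage into blocks whose length $\ell$ is the $\tau_j$ in $(\eta/2,\eta]$. In each block, round the time spent at each grid value up or down to a multiple of $\sigma$, preserving the total. Let $\boldsymbol u'$ apply the values consecutively for these times.

Let $x(\cdot)$ be the original trajectory, and let $\varphi(t,u)$ be either $f(x(t),u)$ or $e^{-\lambda t}\rho(x(t),u)$. This function is bounded by one and $C$-Lipschitz. Freezing its time argument on each block gives, for all $t\le\tau_0$,
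$$\Big\|\int_0^t[\varphi(s,\boldsymbol u(s))-\varphi(s,\boldsymbol u'(s))]ds\Big\|\le C(\eta+\eta^{-d-1}\sigma)\le C\eta .$$
Grönwall's inequality completes the proof. ∎

A *plan* is an input of finite duration, stored with its numerical endpoint and return. The planner uses three operations, all at the current accuracy $\eta$.

- $\mathrm{Merge}(F,r)$ scans the plans in $F$ by decreasing return. It keeps a plan if its endpoint is more than $3r$ away from all endpoints kept so far.
- $\mathrm{Extend}(F,j)$ appends to each plan in $F$, with endpoint $y$, every plan in $\mathrm{Menu}(y,j)$. Returns are added with the appropriate discount.
- $\mathrm{Menu}(x,J)$ simulates all constant grid inputs from $x$ for time $\tau_J$. For $j<J$,
$$\mathrm{Menu}(x,j)=\mathrm{Merge}\big(\mathrm{Extend}(\mathrm{Menu}(x,j+1),j+1),\,r_j\big).$$

Thus a menu at level $j$ holds plans of duration $\tau_j$. Algorithm 1 chains menus together, using coarser accuracy in later stages. Setting its parameter $\bar p$ to $p$ exploits a low state dimension by merging the whole list more often.

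**Algorithm 1** Planning by doubling and merging (PDM)

> **input:** state $x_0$, model $f,\rho$, accuracy $\eta_0\le1/2$, parameter $\bar p\in\{p,\infty\}$
> $F\leftarrow\{\text{the empty plan at }x_0\}$
> **for** $k=0,1,\dots$, as long as $\eta_k:=\eta_0e^{\lambda\tau_0k/2}\le1/2$, **do**
> &emsp; compute $\sigma,J,r_j$ for $\eta=\eta_k$
> &emsp; $i\leftarrow$ the least integer $i\ge0$ with $2^{-ai}\eta_k^{-\beta}\le\bar p$ or $i=J$
> &emsp; repeat $2^i$ times: $F\leftarrow\mathrm{Merge}(\mathrm{Extend}(F,i),r_i)$
> **end for**
> **output** $\hat{\boldsymbol u}$: a plan in $F$ of largest return, followed by the input $0$

Counting arithmetic operations and norm evaluations, the running time is polynomial in $p$ and the number of calls.

## IV. Analysis

We first bound the sub-optimality of PDM (Proposition 4). The central step is to partition the inputs into few classes, each with a thin set of endpoints (Definition 5 and Lemma 6). This bounds the size of reachable sets (Theorem 7), and hence the computation (Theorem 8).

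**Proposition 4:** For either value of $\bar p$, we have $v^*(x_0)-v(x_0,\hat{\boldsymbol u})\le C\omega(\eta_0)$.

*Proof:* Define the *loss* from replacing a plan by another of equal duration as the distance between their endpoints, plus the positive part of the drop in return. Losses satisfy the triangle inequality, and $\mathrm{Merge}(\cdot,r)$ causes a loss of at most $3r$.

Fix $\eta$. Let $E_j$ be the supremum, over all $x$ and all grid inputs of duration $\tau_j$, of the loss of the best replacement in $\mathrm{Menu}(x,j)$. Suppose $\pi'$ replaces $\pi$ with loss $L$, and append to $\pi$ a grid input of duration $\tau_j$. Append the same input to $\pi'$, and then replace that input by a menu entry. By Lemma 3(ii), some plan in $\mathrm{Extend}(\{\pi'\},j)$ has loss at most
$$(2e^{\tau_j}-1)L+E_j. \tag{4}$$
Hence $E_J=0$ and $E_j\le2e^{\tau_{j+1}}E_{j+1}+3r_j$. Dividing by $\tau_j$ and iterating gives
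$$E_j/\tau_j\le3e\,\eta\sum_{l\ge0}2^{-al}\le C\eta .$$

Now take a plan in $F$ at the start of stage $k$, followed by any grid input of duration $\tau_0$. Measure returns in units of $e^{-\lambda\tau_0k}$. Apply (4) and the merging bound $2^i$ times, using $2e^{\tau_i}-1\le e^{2\tau_i}$. At the end of the stage, $F$ contains a replacement with loss at most $e^2\,2^i(E_i+3r_i)\le C\eta_k$.

Let $\Psi_k$ be the maximum, over $F$ at the start of stage $k$, of the return plus $e^{-\lambda\tau_0k}v^*(\text{endpoint})$. Then $\Psi_0=v^*(x_0)$. Bellman's principle, Lemmas 2 and 3, and $\eta_k\le C\omega(\eta_k)$ give
$$\Psi_{k+1}\ge\Psi_k-Ce^{-\lambda\tau_0k}\omega(\eta_k).$$
These errors sum to at most $C\omega(\eta_0)$, because $\omega(\eta_k)\le e^{\lambda\tau_0k/2}\omega(\eta_0)$. If there are $S$ stages, then $\eta_S>1/2$, so the terminal term in $\Psi_S$ is at most $e^{-\lambda\tau_0S}/\lambda\le4\eta_0^2/\lambda$. The best numerical return is therefore at least $v^*(x_0)-C\omega(\eta_0)$.

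Finally, let $y_k$ and $\hat G_k$ be the numerical initial state and return of stage $k$ in the returned plan. Let $\boldsymbol u^k$ be the returned input from that stage on. By Lemmas 2 and 3(i),
$$v(y_k,\boldsymbol u^k)\ge\hat G_k+e^{-\lambda\tau_0}v(y_{k+1},\boldsymbol u^{k+1})-C\omega(\eta_k).$$
Summing with discounts shows that the true value is at least the numerical return minus $C\omega(\eta_0)$. ∎

**Definition 5:** Let $A\subset\mathbb R^p$ be bounded and nonempty. In the Euclidean classes, its *width* is $w(A)=\mathbb E\sup_{x\in A}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. In the classes with arbitrary norm, $w(A)$ is its diameter. The *packing number* $P(A,r)$ is the largest number of points of $A$ at mutual distances greater than $r$.

Both widths are monotone, positively homogeneous, and subadditive under sums of sets. They are unchanged by translation and by taking the closed convex hull, denoted $\mathrm{co}$. A segment $[-1,1]x$ has width at most $2\|x\|$. Further, for $Q\subseteq U$,
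$$w(f(A\times Q))\le2w(A)+2d\operatorname{diam}Q. \tag{5}$$
For the diameter, (5) is immediate. In the Euclidean case it follows from the Sudakov–Fernique inequality [13, Ch. 7]: of two centered Gaussian processes, the one whose increments all have smaller variances has the smaller expected supremum. Apply it to $\langle g,f(x,u)\rangle$ and $\sqrt2(\langle g,x\rangle+\langle g',u\rangle)$, with $g'$ an independent standard Gaussian vector. In the Euclidean case we also use Sudakov's minoration [13, Ch. 7]:
$$\ln P(A,r)\le C\,(w(A)/r)^2. \tag{6}$$

Define $\psi(y)=\Delta^{-1}\ln(1+\Delta y)$, with $\psi(y)=y$ if $\Delta=0$. This increasing function satisfies
$$\psi(by)\le b\,\psi(y)\ \ (b\ge1),\qquad \ln(1+y)\le\tau\psi(y/\tau)\le y\ \ (\tau\ge\Delta,\ \tau>0). \tag{7}$$

**Lemma 6:** Let $\tau\in(0,1]$ be a multiple of $\Delta$, and let $0<h\le1/4$. The admissible inputs of duration $\tau$ can be partitioned into at most
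$$\exp\!\big(C\tau\,\psi(h^{-D}+h^{1/2-D}/\tau)\big)$$
classes so that, from any initial state, the endpoints of each class have width at most $C\tau h$.

*Proof:* Let $\ell$ be the smaller of $\tau$ and the $\tau_j$ in $(h/2,h]$. Cut $[0,\tau]$ into at most $2\tau/\ell$ blocks $[t_i,t_{i+1}]$. Their lengths $\ell_i$ equal $\ell$, except that the last may be shorter. If $\ell\ge\Delta$, all $t_i$ are multiples of $\Delta$. Otherwise $\ell$ divides $\Delta$, and $h<\Delta$.

For any class of inputs, let $X_i$ be its set of states at time $t_i$, and $Y_i$ its set of states during block $i$. For any $b\in f(Y_i\times U)$,
$$Y_i\subseteq X_i+\ell\,\mathrm{co}(f(Y_i\times U)-b)+[0,\ell]\,b .$$
By (5), $w(Y_i)\le w(X_i)+\ell(2w(Y_i)+2d+2)$. Since $\ell\le h\le1/4$,
$$w(Y_i)\le2w(X_i)+Ch. \tag{8}$$

*General dynamics: the classes.* Partition $U$ into $K=\lceil1/h\rceil^d$ equal cubes $Q_1,\dots,Q_K$, ordered so that consecutive cubes are adjacent. In a given block, let $m_l$ be the fraction of time the input spends in $Q_l$, and let $M_l=m_1+\dots+m_l$. Two inputs are in the same class if all the integers $\lfloor KM_l\rfloor$ agree in all blocks.

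These integers form a nondecreasing sequence in $[0,K]$, so each block has at most $4^K$ possibilities. If $\ell\ge\Delta>0$, a block has at most $s=\ell/\Delta$ samples, so there are also at most $\binom{s+K-1}{s}\le(e(1+K/s))^s$ possibilities. Use the first bound when $K\le s$ or $\Delta=0$, and the second otherwise. The logarithm of the count per block is then at most $C\ell\psi(K/\ell)$.

If $\ell<\Delta$, the class is determined by the cube of each sample, and $(\tau/\Delta)\ln K\le\tau\psi(K/\ell)$. In all cases the logarithm of the number of classes is at most $C\tau\psi(K/\ell)$. This suffices, since $K/\ell\le C(h^{-D}+h^{1-D}/\tau)$.

*General dynamics: the width.* Fix a class and a block. Let $\bar m_l,\bar M_l$ belong to one reference input in the class. Every input in the class has $|M_l-\bar M_l|\le1/K$, and so $m_l\le\bar m_l+2/K$.

Pick $y\in Y_i$, and let $b_l$ be the value of $f(y,\cdot)$ at the center of $Q_l$. The convex set $Z_l=\mathrm{co}(f(Y_i\times Q_l)-b_l)$ contains zero. The state increment over the block lies in $\ell_i\sum_lm_l(b_l+Z_l)$. Summation by parts gives
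$$\sum_l(m_l-\bar m_l)b_l=\sum_{l<K}(M_l-\bar M_l)(b_l-b_{l+1}).$$
Consequently,
$$X_{i+1}\subseteq X_i+\ell_i\Big(\sum_l\bar m_lb_l+\sum_l(\bar m_l+2/K)Z_l+\frac1K\sum_{l<K}[-1,1](b_l-b_{l+1})\Big).$$
The coefficients of the $Z_l$ sum to $3$, and $\|b_l-b_{l+1}\|\le h$. By (5) and (8),
$$w(X_{i+1})\le(1+C\ell_i)w(X_i)+C\ell_ih .$$
Since $w(X_0)=0$ and $\sum_i\ell_i=\tau\le1$, the final width is at most $C\tau h$.

*Affine dynamics: the classes.* Record $\lfloor h^{-1}\int_0^t\boldsymbol u\rfloor$, componentwise, at the multiples $t\le\tau$ of $\ell'=\max\{\ell,\Delta\}$. Also record $\lfloor(\tau h)^{-1}\int_0^\tau\boldsymbol u\rfloor$. Inputs with equal records form a class.

Given its predecessor, a record of the first kind has at most $(2+\ell'/h)^d$ values. These records contribute at most $d(\tau/\ell')\ln(2+\ell'/h)$ to the logarithm of the count. This is at most $C$ if $\tau\le h$, and at most $C\tau\psi(1/h)$ otherwise. The last record contributes at most $d\ln(1+1/h)$. By (7), both this term and the constant $C$ are bounded by $C\tau\psi(h^{-1/2}/\tau)$. This proves the count for $D=1$.

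*Affine dynamics: the width.* Write $f(x,u)=f(x,0)+\Gamma(x)u$. The columns of $\Gamma$ have norm at most one and are $2$-Lipschitz. Fix a reference input $\bar{\boldsymbol u}$ in the class, with states $\bar x_i$ at the times $t_i$, and put $W_i=\int_0^{t_i}(\boldsymbol u-\bar{\boldsymbol u})$. Then $|W_i|\le h$, by linearity between samples when $\ell<\Delta$. At the final time, $|W_i|\le\tau h$.

Let $A_i$ be the set of corrected states $x(t_i)-\Gamma(\bar x_i)W_i$ over the class. Then $w(X_i)\le w(A_i)+2dh$. The increment of a corrected state over block $i$ is
$$\int_{t_i}^{t_{i+1}}\![f(x,\boldsymbol u)-f(\bar x_i,\boldsymbol u)]dt+\int_{t_i}^{t_{i+1}}\!f(\bar x_i,\bar{\boldsymbol u})dt-[\Gamma(\bar x_{i+1})-\Gamma(\bar x_i)]W_{i+1}.$$
Express $\boldsymbol u(t)$ as a convex combination of the $2^d$ vertices $\nu$ of $U$. The first term then lies in
$$\ell_i\sum_\nu\mathrm{co}\big(f(Y_i\times\{\nu\})-f(\bar x_i,\nu)\big),$$
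because each summand contains zero. The second term is the same throughout the class. The third lies in a sum of $d$ fixed segments, of total width at most $4d\ell_ih$.

By (5) and (8), $w(A_{i+1})\le(1+C\ell_i)w(A_i)+C\ell_ih$. Thus the final corrected states have width at most $C\tau h$. Undoing the final correction adds at most $2d\tau h$. ∎

Let $\mathcal R(x,\tau)$ be the set of states reachable from $x$ at time $\tau$ by admissible inputs.

**Theorem 7:** Let $\eta\le1/2$ and $\zeta=\eta^{-\beta}$. For every $x$, in every dimension:

(i) $\ln P(\mathcal R(x,\tau),\eta)\le C\zeta$ for each multiple $\tau\le1$ of $\Delta$.

(ii) $\ln P(\mathcal R(x,\tau_j),r_j)\le C\,2^{-aj}\psi(\zeta)$ for $0\le j\le J$.

*Proof:* For (i), apply Lemma 6 with $h=c_0\zeta^{-1/D}$, where $c_0\le1/4$ is a small constant. There are at most $e^{C\zeta}$ classes. For an arbitrary norm, $\zeta^{-1/D}=\eta$, so the endpoints of each class have diameter at most $\eta$. For the Euclidean norm, $\zeta^{-2/D}\eta^{-2}=\zeta$, so by (6) they have packing number at most $e^{C\zeta}$.

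For (ii), apply Lemma 6 with
$$h_j=h_02^{-2aj},\qquad h_0=c_0\zeta^{-1/D}(1+\Delta\zeta)^{-1/2}.$$
The width of a class, divided by $r_j$, is at most $C2^{-aj}h_0/\eta$. For an arbitrary norm this is at most one. For the Euclidean norm, (6) bounds the logarithmic packing number of a class by
$$C2^{-2aj}\frac{\zeta}{1+\Delta\zeta}\le C2^{-aj}\psi(\zeta).$$

It remains to count classes. We have $h_0\le\eta^{2/(d+3)}$, so (3) and the choice of $a$ give
$$2^{(2D+1)aj}\le\min\{2^j,\ 2\eta^{-1/(d+3)}\}\le\min\{1/\tau_j,\ 2h_0^{-1/2}\}.$$
Hence $h_j^{-D}+h_j^{1/2-D}/\tau_j\le3h_0^{-D}2^{-aj}/\tau_j$. Since $2^{-aj}/\tau_j\ge1$, (7) bounds the logarithm of the count by $C2^{-aj}\psi(h_0^{-D})$. Finally, $\psi(h_0^{-D})\le C\psi(\zeta)$, because
$$1+\Delta\zeta(1+\Delta\zeta)^{D/2}\le(1+\Delta\zeta)^{1+D/2}.\qquad∎$$

The factor $2^{-aj}$ is what makes recursion affordable. The costs of the levels multiply, but their logarithms form a convergent series.

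**Theorem 8:** There are $\varepsilon_0,c,C>0$, depending only on $d$ and $\lambda$, such that in each of the four classes, for all $p\ge2$, $\Delta\in[0,1]$, and $\varepsilon\le\varepsilon_0$,
$$c\,\Lambda\min\{p,H\Lambda\}\le\ln N(\varepsilon,\Delta,p)\le C\,\Lambda\min\{p,H\Lambda\}.$$
PDM attains the upper bound. In particular, $\ln N\le Cz$ always, and $\ln N\asymp z$ when $p\ge z$ and $\Delta\le1/z$.

*Proof:* The last sentence follows from the displayed bounds, since $H\Lambda^2\le2z$. The lower bound is proved in Section V-A.

For the upper bound, take $\eta_0=c_1\delta$ with a small constant $c_1\le1/2$. By Proposition 4 and Lemma 2, the output is $\varepsilon$-optimal. Put $\zeta_k=\eta_k^{-\beta}$, so that $\zeta_0\ge z$ and $\zeta_k\le Cze^{-\beta\lambda k/4}$.

*Cost of a menu.* At accuracy $\eta_k$, let $P_j$ and $T_j$ be the largest size and number of calls of a menu at level $j$. Both $P_J$ and $T_J$ are at most $\eta_k^{-C}$. For $j<J$, the numerical endpoints in a menu are more than $3r_j$ apart. By Lemma 3(i) and (3), the true endpoints are more than $r_j$ apart, so Theorem 7(ii) bounds $P_j$. Also, $T_j\le(1+P_{j+1})T_{j+1}$. Therefore
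$$\ln P_i+\ln T_i\le C\ln(1/\eta_k)+C2^{-ai}\psi(\zeta_k), \tag{9}$$
where the last term is absent if $i=J$.

The main loop updates $F$ at most $Cz^C$ times, a factor that is harmless by (2). It therefore suffices to bound (9) and the size of $F$ after each update.

*Case $p>H\Lambda$.* Here $H=\min\{1/\Delta,z\}$. Take $\bar p=\infty$, so that $i=0$ throughout. By (7) and (9), the logarithm of the number of calls is at most $C\sum_k\psi(ze^{-\beta\lambda k/4})$.

If $\Delta z\le1$, this is at most $Cz=CH\Lambda^2$. Otherwise, at most $C\Lambda$ of the arguments exceed $1/\Delta=H$. Each of these contributes at most $CH\Lambda$, and the others contribute at most $CH$ in total. The bound is again $CH\Lambda^2$.

*Case $p\le H\Lambda$.* Take $\bar p=p$ and put $\xi=\zeta_0/p$. Then $\xi\ge1$ by (2), and $1+\ln\xi\le C\Lambda$. By the choice of $i$, the bound (9) is at most $C(p+\ln\zeta_0)\le Cp\Lambda$.

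Consider a stage with $\zeta_k>p$. It satisfies $k\le C\ln\xi$ and $2^{ai}\le2\xi$, so $r_i\ge c\,\xi^{-C}p^{-1/\beta}$.

By Theorem 7(i) and $\|f\|\le1$, for every $r>0$ each $\mathcal R(x,\tau)$ with $\tau\le1$ is covered by $\exp(Cr^{-\beta})$ balls of radius $r$. Apply this successively in stages $l=0,\dots,k$ with $r=2^lp^{-1/\beta}$, starting each time from the centers of the previous cover. Errors grow by at most a factor $e$ per stage. At any update time in stage $k$, the states reachable from $x_0$ are thus covered by
$$\exp\Big(Cp\sum_l2^{-\beta l}\Big)\le e^{Cp}$$
balls of radius $4e^kp^{-1/\beta}$.

The accumulated Euler error is at most $2e^k\eta_k\le2e^kp^{-1/\beta}$. So the endpoints in $F$ lie in $e^{Cp}$ balls of radius at most $C\xi^Cr_i$. They are more than $r_i$ apart, and comparing volumes gives $|F|\le(C\xi^C)^p\le e^{Cp\Lambda}$.

The remaining stages have $\zeta_k\le p$ and $i=0$. Together they multiply $|F|$ by at most $\exp(C\sum_{\zeta_k\le p}\zeta_k)\le e^{Cp}$. ∎

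## V. Hard examples

The first example completes the proof of Theorem 8. The second shows that a planner must use the simulated states to attain the exponent $2/3$.

### A. A memory followed by an amplifier

This system writes its input into $m$ state coordinates and then amplifies them. Only one of many stored words is rewarded. We first assume $\Lambda\ge\Lambda_0$, for a large constant $\Lambda_0$.

Choose a multiple $\mu$ of $\Delta$ in $[1/(2H),1/H]$, and set
$$c_2=\min\Big\{\frac12,\frac{\kappa}{9\beta\lambda}\Big\},\qquad m=\lceil c_2\min\{p,H\Lambda\}\rceil,\qquad B=\lfloor e^{\kappa\Lambda/(3\beta)}\rfloor .$$
Then $c_2H\le m\le p-1$, and $B\ge16$ for large $\Lambda_0$. Use the $\ell^q$ norm and coordinates $(s,y_1,\dots,y_m)$, starting at zero. Any further coordinates stay constant and are ignored. The coordinate $s$ is a clock with $\dot s=1/2$, so the time is $t=2s$.

*Writing, affine case.* Let $\varphi_i(t,u)$ be $u_1$ times the distance from $t$ to the complement of $((i-1)\mu,i\mu)$. Set $T=m\mu$. Holding $u_1$ constant on that interval gives $\int\varphi_i\,dt$ any desired value in $[0,\mu^2/4]$.

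*Writing, general case.* Let $M=\lceil\mu^{-1/D}\rceil$, and divide $U$ into $K=M^d$ equal cubes. Divide time into blocks of length $3K\mu$, noting that $1/M\le K\mu\le2^d$. A *cell* is the interior of the product of a block and a cube. Number the cells block by block, keep the first $m$, and let $T$ be the end of the last block used. Let $\varphi_i(t,u)$ be the maximum-norm distance to the complement of cell $i$ in $\mathbb R^{1+d}$.

Assign to each cube one slot of length $\mu$ in the middle third of each block. Holding a suitable point of the cube during this slot gives $\int\varphi_i\,dt$ any desired value in $[0,\mu/(2M)]$. Outside the slots use $u=0$, where all $\varphi_i$ vanish.

In both cases,
$$T\le3\mu m+3\cdot2^d\le3c_2\Lambda+C. \tag{10}$$

*Dynamics.* Let $\operatorname{sat}(y;b)$ denote $y$ clipped to $[-b,b]$, and define
$$\dot y_i=\tfrac14\varphi_i(2s,u)+\operatorname{sat}\!\big(y_i;\ m^{-1/q}\min\{(s-T/2)_+,1/2\}\big).$$
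For $s\le T/2$ only the first term acts. The $\varphi_i$ are Lipschitz and at most one is nonzero at any point, so $f$ changes by at most $|s-s'|/2+|u-u'|/4$. For $s\ge T/2$ only the second term acts. Its $i$th component changes by at most $\max\{|y_i-y_i'|,m^{-1/q}|s-s'|\}$, so summing $q$th powers shows that it is $1$-Lipschitz. The two pieces agree at $s=T/2$, and $\|f\|\le1$. Thus $f$ satisfies Assumption 1.

*Stored words.* Every $y\in[0,\mu^{1+1/D}/16]^m$ is reachable at time $T$. This cube contains $[0,Rm^{-1/q}]^m$, where
$$R=c_2H^{-1/\beta}/64\le1/128.$$
Greedy selection in $\{0,\dots,B-1\}^m$ gives at least $B^m/(2^mB^{m/2})\ge B^{m/4}$ words, any two of which differ in at least $m/2$ positions. Scaling them by $Rm^{-1/q}/B$ gives reachable points at mutual distance at least $R/(2B)$.

After time $T$, the velocity of $y_i$ is nondecreasing in $y_i$, and lies in $[0,y_i]$ when $y_i\ge0$. At time $T+1$, word $\theta$ has therefore produced a point $y^\theta\in[0,eRm^{-1/q}]^m$, and the mutual distances have not decreased.

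Put $t'=2s-T-1$ and $T'=\ln(1/(6R))\ge3$. For $0\le t'\le T'$ these trajectories do not saturate, so they equal $e^{t'}y^\theta$.

*Rewards.* Define
$$\rho_\theta=\tfrac15\big(\min\{t',T'-t',1\}\big)_+\Big(\frac{Re^{t'}}{4B}-\|y-e^{t'}y^\theta\|\Big)_+ .$$
For $0\le t'\le T'$, both nonconstant factors lie in $[0,1]$ and are $1$-Lipschitz in $t'$, and the second is $1$-Lipschitz in $y$. The reward vanishes at the ends of this range and outside it. Hence $\rho_\theta$ satisfies Assumption 1.

The tubes $\{\rho_\theta>0\}$ are disjoint. By Grönwall's inequality, a trajectory that enters a tube stays in it as long as $t'<T'$. So each trajectory meets at most one tube.

Writing word $\theta$ earns at least
$$\frac{e^{-\lambda(T+1)}R}{20B}\int_1^{T'-1}e^{(1-\lambda)t}dt\ \ge\ \frac{c\,e^{-\lambda T}}{B}\,\omega(R)\ \ge\ c\,e^{-2\kappa\Lambda/(3\beta)}\omega(R),$$
by Lemma 2 and (10). On the other hand, $\delta/R\le Ce^{-\Lambda/\beta}\le1$, so Lemma 2 gives
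$$\varepsilon=\omega(\delta)\le Ce^{-\kappa\Lambda/\beta}\omega(R).$$
For a large enough $\Lambda_0$, the optimal value therefore exceeds $\varepsilon$ for every $\theta$.

*Counting calls.* Fix the random choices of a planner with budget $n$, and run it with the zero reward. Its calls and its output trajectory meet at most $n+1$ tubes. For every other $\theta$, the run with reward $\rho_\theta$ is identical and returns an input of value zero, so the planner fails. Averaging over $\theta$ and the random choices gives
$$N\ge\tfrac23B^{m/4}-1 .$$
We have $m\ln B\ge c\Lambda\min\{p,H\Lambda\}\ge cH\Lambda$, which by (2) is large for small $\varepsilon$. This proves the lower bound when $\Lambda\ge\Lambda_0$.

If $\Lambda<\Lambda_0$, repeat the construction with $H'=ze^{1-\Lambda_0}$ and $\Lambda_0$ in place of $H$ and $\Lambda$. For small $\varepsilon$ we have $1\le H'\le\min\{p,1/\Delta\}$, which is all the construction requires. We obtain $\ln N\ge cH'\ge cH\Lambda^2$. This completes the proof of Theorem 8. ∎

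The argument is unchanged if the planner knows $f$, or if one call may return the entire reward signal along a trajectory.

### B. Tracking a hidden reference

Call a planner *reward-only* if it submits admissible inputs and observes their reward signals from $x_0$, but never the states. OPC and SOPC fit this description, since their decisions depend only on sampled rewards and on the boxes of inputs.

**Proposition 9:** For small $\varepsilon$ and $\Delta\le\varepsilon$, every reward-only planner that is $\varepsilon$-optimal with probability at least $2/3$ on all Euclidean input-affine problems with $p=3$ needs at least $e^{c/\varepsilon}$ trajectories.

*Proof:* Take a multiple $\mu$ of $\Delta$ in $[A\varepsilon,2A\varepsilon]$, with $A$ a large constant, and let $m=\lfloor1/(2\mu)\rfloor\ge1/(4\mu)$. Greedy selection and Hoeffding's inequality give at least $e^{m/8}$ binary words of length $m$, at mutual Hamming distance at least $m/4$.

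For a word $\theta$, let $u_\theta$ take the values $\theta_i$ and $1-\theta_i$ on the $i$th pair of slots of length $\mu$, and zero elsewhere. Put $W_\theta(t)=\frac14\int_0^tu_\theta$. Starting from zero, consider
$$\dot s=\tfrac12,\qquad\dot y_1=\tfrac14u_1,\qquad\dot y_2=\tfrac14\min\{|y_1-W_\theta(2s)|,1\},$$
$$\rho=\min\{(s-\tfrac12)_+,\ (\mu/512-|y_2|)_+\}.$$
Assumption 1 holds. The input with first component $u_\theta$ keeps $y_2=0$, and so has value at least $c\mu>\varepsilon$.

Each differing bit contributes $\mu^2/4$ to $\int_0^1|W_\theta-W_{\theta'}|$. By the triangle inequality, for any input the values of $y_2(1)$ in problems $\theta\ne\theta'$ sum to at least $m\mu^2/64\ge\mu/256$. Rewards start only after time one, and $y_2$ never decreases. Hence any input has a nonzero reward signal for at most one $\theta$. The counting argument of Section V-A now applies. ∎

For $\lambda>1$, PDM solves every Euclidean input-affine problem with $\exp(C\varepsilon^{-2/3})$ calls. No rule for selecting or splitting boxes on the basis of rewards can match this.

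## VI. Conclusions and future work

We have determined the logarithmic cost of near-optimal discounted control, up to constant factors, for all sampling periods $\Delta\le1$, all state dimensions $p\ge2$, and all discount rates. The cost saturates at an order set by the accuracy alone, with an exponent that depends on the geometry of the state norm and on how the input enters the dynamics. The stability-like condition of [4] is not needed for planning, but it marks the exact point at which the saturated rate begins to worsen.

These are worst-case results. Our constants are large, and PDM has not been tested numerically. A practical next step is to combine its merging schedule with optimistic pruning, so that easy problems are solved faster. It also remains open how further derivatives of the dynamics lower the exponent $\beta$.
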